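# Two-Sided Feedback in Online Learning with Switching Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds with switching costs usually assume an adversary that sees nothing of the learner's play, because one that sees everything forces linear regret. We determine the minimax regret when *both* players have limited feedback. The learner has $K$ actions, bandit feedback and $B$ extra observations. The adversary secretly makes $A$ binary observations of the learner, each correct with probability $(1+\epsilon)/2$. Over $T$ rounds, and for all parameter values, the minimax regret is

$$\widetilde\Theta\left(\min\Big\{K^{1/3}T^{2/3},\,T\sqrt{K/B}\Big\}+\frac{\epsilon\,(AT)^{2/3}}{\max\{\sqrt{AT},\ \min\{B,\epsilon T\}\}^{1/3}}\right).$$

The first term is the oblivious rate of Cheng, Zhou and Ji (2023). The second is the price of being observed, and it has two phase transitions in $B$. One algorithm attains the bound with high probability without knowing $A$ or $\epsilon$.

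## 1 Introduction

In online learning, a learner picks one of $K$ actions in each of $T$ rounds while an adversary sets the losses. The learner is judged by its *regret* against the best fixed action. With *switching costs*, it also pays one unit for every change of action.

This extra cost makes the learner's feedback decisive. The minimax regret is $\widetilde\Theta(\sqrt T)$ with full information (Geulen et al., 2010) and $\widetilde\Theta(K^{1/3}T^{2/3})$ with bandit feedback (Arora et al., 2012; Dekel et al., 2014). Cheng et al. (2023) connected these cases by giving a bandit learner $B$ extra observations. They showed that the regret is then of order

$$R_{\rm obl}:=\min\{K^{1/3}T^{2/3},\ T\sqrt{K/B}\},$$

up to logarithmic factors.

All of these results require the adversary to have *no* feedback. A learner that rarely switches is predictable, and an adversary that sees its actions forces regret $\Omega(T)$ (see Altschuler and Talwar, 2018, Appendix A). Yet a deployed model or interface is seldom completely hidden. A competitor may inspect it occasionally or see a noisy trace of it. Neither extreme says what this costs, or whether better feedback for the learner can offset it.

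**Our Contributions.** We give the adversary an observation budget too, consisting of $A$ observations of accuracy $\epsilon$.

**(i)** We characterize the minimax regret for all $T,K,B,A,\epsilon$ as $\widetilde\Theta(R_{\rm obl}+\Gamma)$, with $\Gamma$ as in Table 1 (Section 3). The lower bound must stop the learner from profiting when the adversary acts on a wrong observation. It does so with a signed mixture of loss distributions.

**(ii)** We give one algorithm that attains this rate with high probability without knowing $A$ or $\epsilon$ (Section 4). For $A=0$ it provides, in the extra-observation setting, the high-probability guarantee that Cheng et al. left open.

**(iii)** We show how the two players' feedback interacts. Against a bandit learner, only the adversary's total information $\epsilon^2A$ matters. Against a better-informed learner, many noisy observations can be polynomially more harmful than a few accurate ones carrying the same information.

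**Table 1.** The additional regret $\Gamma$ when $A\le\epsilon^2T$. When $A\ge\epsilon^2T$, it equals $\epsilon\sqrt{AT}$ for every $B$.

| Learner's extra observations | $\Gamma$ |
|---|---|
| $B\le\sqrt{AT}$ (includes bandit feedback) | $\epsilon\sqrt{AT}$ |
| $\sqrt{AT}\le B\le\epsilon T$ | $\epsilon(AT)^{2/3}B^{-1/3}$ |
| $B\ge\epsilon T$ (includes full information) | $(\epsilon A)^{2/3}T^{1/3}$ |

## 2 Problem Setup

Let $2\le K\le T$, $0\le B\le(K-1)T$ and $0\le A\le T$ be integers, and let $\epsilon\in[0,1]$. Round $t$ proceeds as follows.

1. The adversary picks $\ell_t\in[0,1]^K$. Simultaneously, the learner picks an action $X_t$ and a set $\mathcal O_t\subseteq[K]\setminus\{X_t\}$, subject to $\sum_t|\mathcal O_t|\le B$.
2. The learner sees $\ell_t[k]$ for $k\in\{X_t\}\cup\mathcal O_t$.
3. The adversary may ask one yes/no *question* about the learner's history, including the coins it has already tossed. The *reply* is correct with probability $(1+\epsilon)/2$, independently of everything else.

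The adversary asks at most $A$ questions, and the learner is not told when. The adversary knows the learner's algorithm, but its choices depend only on its own random seed and the replies. With $X_0=X_1$, the regret is

$$R_T=\sum_{t=1}^T\big(\ell_t[X_t]+\mathbb I\{X_t\ne X_{t-1}\}\big)-\min_k\sum_{t=1}^T\ell_t[k].$$

The minimax regret $R_T^*$ is the infimum over learners of the supremum over adversaries of $\mathbb E[R_T]$. The case $A=0$ is the extra-observation setting of Cheng et al.

Tildes hide factors polylogarithmic in $T$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

## 3 Learning with Switching Costs under Two Observation Budgets

### 3.1 Minimax Regret

Define

$$B_{\rm eff}=\max\{\sqrt{AT},\ \min\{B,\epsilon T\}\},\qquad \Gamma=\epsilon\,(AT)^{2/3}B_{\rm eff}^{-1/3},$$

with $\Gamma=0$ if $A=0$.

**Theorem 1.** *For all $T,K,B,A,\epsilon$, the minimax regret is*

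$$R_T^*=\widetilde\Theta(R_{\rm obl}+\Gamma).$$

*Moreover, for $\delta\in(0,1/2]$, Algorithm 1 takes only $T,K,B,\delta$ as input and, with probability at least $1-\delta$, has $R_T\lesssim(R_{\rm obl}+\Gamma)\ln^7(T/\delta)$.*

**Remark 1.** Both phase transitions can be visible in the total regret. Take $K=2$, $A=T^{3/5}$ and $\epsilon=T^{-1/10}$. The regret is of order $T^{7/10}$ up to $B=T^{4/5}$. It then decays like $B^{-1/3}$, reaches $T^{2/3}$ at $B=T^{9/10}$, and does not improve further.

**Remark 2.** The theorem determines how much observation the classical rates tolerate, up to logarithms. The bandit rate survives exactly when $\epsilon^2A\lesssim K^{2/3}T^{1/3}$. The full-information rate survives exactly when $\epsilon^2A\lesssim1$ or $\epsilon A\lesssim T^{1/4}$. An adversary that observes every round adds $\widetilde\Theta(\epsilon T)$, whatever the learner's feedback.

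### 3.2 Lower Bound

**Proposition 1.** *For large $T$, we have $R_T^*\gtrsim(R_{\rm obl}+\Gamma)/\ln^4T$. This holds even if the only question allowed after round $t$ is whether $X_t=1$.*

The full proof is in Appendix A. We outline it here, ignoring logarithms.

*Proof sketch.* We use two actions and $N\approx\Gamma$ windows of length about $L=T/N$. The adversary aims to gain one unit per window.

**Step 1: Attacking a guess.** In a random fraction $f$ of the windows, the adversary guesses the current action with advantage $\beta$. It then makes the guessed action worse by a total of $a$, and so gains $f\beta a$ per window. We set $f\beta a\approx1$, which is just too small to justify a blind switch.

**Step 2: Hiding the wrong guesses.** When $\beta$ is small, nearly half of the attacks help the learner. Every attack also creates a trend that a few samples would let the learner exploit. The adversary therefore fills the remaining windows with slightly mean-reverting *decoy* losses, which cancel the second moment of the trends. Such a decoy exists when $fa^2\lesssim L$.

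**Step 3: Bounding what remains.** If $a\lesssim\sqrt L$, the cancellation is exact. Otherwise each switch or extra observation earns the learner at most about $fa^3/L^2$, so we need $(1+B/N)fa^3\lesssim L^2$. The choice $N\approx\Gamma$ meets all these constraints. ∎

### 3.3 Insights from Lower Bound Analysis

The adversary is limited by what the learner can *earn* from attacks that miss. An optimal learner should therefore profit from any loss sequence that would have hurt it, had the sequence been correlated with its action.

The constraints in Steps 2 and 3 suggest two ways of doing so. A learner can earn about $a^2/L$ by reacting to its own losses. It can earn about $a^3B/(NL^2)$ by spending its extra observations in rare, intense bursts. These are the two instantiations in the next section.

## 4 Learning Algorithms and Upper Bounds

Let $\Lambda=C_0\ln(T/\delta)$ for a large absolute constant $C_0$. Hidden constants in the analysis do not depend on $C_0$. "With high probability" (w.h.p.) means except with probability $T^{O(1)}e^{-\Lambda}$. Put $B_0=K^{1/3}T^{2/3}$ and $\bar B=\min\{B,T\}$.

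### 4.1 Algorithmic Framework

**Probing.** If $B\ge\Lambda^2B_0$, then in each round, with probability $\pi=B/(4KT)$, the learner *probes* all actions using extra observations. Otherwise, each round is a *detour* with probability $B_0/T$. In a detour the learner probes a uniformly random action by playing it, and we set $\pi=B_0/(KT)$.

In both cases we run Hedge (Freund and Schapire, 1997) on the probes:

$$\hat\ell_t[k]=\frac{\ell_t[k]\,\mathbb I\{k\text{ is probed}\}}{\pi},\qquad w_t[k]\propto\exp\Big(-\eta\sum_{s<t}\hat\ell_s[k]\Big),\qquad\eta=\sqrt{\pi/T}.$$

Let $N_0=16/\eta$. Then $\pi T\ge1$ and $16\sqrt T\le N_0\lesssim\Lambda R_{\rm obl}$. With detours, $N_0=16B_0$. Without them, $N_0\ge16T/\sqrt{\bar B}$.

**Shrinking Dartboard (SD).** An *SD step* after round $t$ keeps an action $k$ with probability $e^{-\eta\hat\ell_t[k]}$ and otherwise redraws it from $w_{t+1}$. This maps the law $w_t$ to $w_{t+1}$ (Geulen et al., 2010).

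**Samplers and Alarms.** Outside detours, a *sampler* chooses the action. Write $\bar\ell_t=\langle w_t,\ell_t\rangle$. The sampler's task is to control the *excess*

$$D_t=\ell_t[X_t]+\mathbb I\{X_t\ne X_{t-1}\}-\bar\ell_t.$$

The learner measures it by $\hat D_t$, in which $\langle w_t,\hat\ell_t\rangle$ replaces $\bar\ell_t$. A sampler with parameter $N$ raises an *alarm* once the sum of $\hat D_t$ since its start exceeds $\Lambda^4N$.

> **Algorithm 1.** Probe and update $w_t$ in every round. For $N=N_0,2N_0,4N_0,\dots$, while $N\le T$:
>
> 1. Run $\mathrm{Shift}(N)$ until it raises an alarm.
> 2. If $\bar B\ge\Lambda^2N$, run $\mathrm{Audit}(N)$ until it raises an alarm.
>
> If the values of $N$ run out, or the budget $B$ would be exceeded, repeat the last action until the end.

The condition in line 2 never holds when detours are used.

### 4.2 Instantiation via Bandit Feedback

$\mathrm{Shift}(N)$ draws its first action from $w_t$. After a round in which it sees loss $\ell$, it redraws its action from $w_t$ with probability $\ell N/T$. This redraw is skipped after a detour. It then takes an SD step. The rule is a damped form of "win-stay, lose-shift" (Robbins, 1952).

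**Proposition 2.** *Let $N_0\le N\le T$ and $N\ge\epsilon\sqrt{AT}$. Start $\mathrm{Shift}(N)$ after any history and never stop it. Then w.h.p. $\sum D_t\lesssim\Lambda N$ over every initial segment of its run.*

The proof is in Appendix C.

### 4.3 Instantiation via Extra Observations

$\mathrm{Audit}(N)$ sets $\tau=\lceil\sqrt{T/N}\rceil$, $L=\tau^2$ and $q_0=\bar B/(\Lambda T)$. It divides time into *windows* of $L$ rounds, and each window into *blocks* of $\tau$ rounds. It maintains three actions $U^0,U^1,U^2$, which take independent SD steps after every round.

- **At the start of a window,** draw $U^0$ and $U^1$ independently from $w_t$. Give the indices $0,1,2$ the weights $1,1/T,1/T$. Draw $\omega$ uniformly from $(0,1]$, and set $q=\min\{1,q_0/\omega\}$ and $\gamma=(qL)^{-1/2}$.
- **At the start of a block,** draw $U^2$ from $w_t$ and $\zeta$ uniformly from $[0,1]$.
- **In round $t$,** let $p_t$ be the normalized weights. Play $U^{I_t}$, where $I_t=1$ if $\zeta<p_t^1$, $I_t=2$ if $\zeta>1-p_t^2$, and $I_t=0$ otherwise.
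- **With probability $q$, audit the round.** Observe $y_t^0=\ell_t[U^0]$, $y_t^1=\ell_t[U^1]$, and the loss $y_t^2$ of a fresh draw from $w_t$. For $i=1,2$, multiply weight $i$ by $\exp(-\gamma f_t^i)$, where $f_t^i=y_t^i-y_t^0+30\gamma$.

The sampler normally plays $U^0$. The frequently redrawn $U^2$ caps the damage from an attack, and $U^1$ controls the variance. The heavy-tailed audit rate $q$ supplies the bursts of Section 3.3.

**Proposition 3.** *Let $N\ge N_0$, $\bar B\ge\Lambda^2N$ and $N^3\min\{B,\epsilon T\}\ge\epsilon^3A^2T^2$. Start $\mathrm{Audit}(N)$ after any history and never stop it. Then w.h.p. $\sum D_t\lesssim\Lambda^3N$ over every initial segment of its run.*

The proof is in Appendix D. Both propositions ignore the cap on extra observations. Appendix E checks that the cap is respected and completes the proof of Theorem 1.

## 5 Related Work

**Switching Costs and the Learner's Feedback.** The closest work is Cheng et al. (2023), whose extra-observation theorem is our case $A=0$. Cesa-Bianchi et al. (2026) classify all feedback graphs with switching costs. Gan (2026) determines the logarithmic factor for bandits. Altschuler and Talwar (2018) give high-probability bounds for full information and bandit feedback. All these guarantees assume an oblivious adversary.

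**Restricted Adaptive Adversaries.** Arora et al. (2012) and Cesa-Bianchi et al. (2013) limit the adversary's memory and study policy regret. We limit its observations, leave its memory unbounded, and measure regret on the realized losses. In streaming, Sadigurschi et al. (2023) study an adversary that sees all outputs but may revise its input only a bounded number of times.

**Techniques.** Our lower bound uses the multi-scale random walk of Dekel et al. (2014), with the action-dependent noise of Shi et al. (2022). The decoy is in the spirit of moment-matching priors (Cai and Low, 2011).

Skewed initial weights that protect one default expert go back to Even-Dar et al. (2008). Daniely and Mansour (2019) obtain related guarantees with switching costs. The principle that reacting to observed losses can pay for variance appears in the steering method of Cesa-Bianchi et al. (2026). Controlling adaptivity by comparison with an independent run is standard in adaptive data analysis (Dwork et al., 2015).

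## 6 Conclusion

We determined, up to logarithms, how regret with switching costs depends on the learner's observation budget and on the amount and accuracy of the adversary's observations. The classical rates survive a polynomial amount of observation, and adapting to an unknown amount costs only logarithmic factors. We have not optimized these factors. Removing them, and treating learners with general feedback graphs, remain open.

## Appendix A: Proof of Proposition 1

In this appendix $\Lambda=C_0\ln T$, and *negligible* means $O(T^{-5})$.

### A.1 A family of loss sequences

Fix a horizon $L\le T$. Let $\rho(t)$ be $t$ minus the largest power of two dividing $t$. Let $G_0=0$, and let the increments $G_t-G_{\rho(t)}$ be independent $\mathcal N(0,\Lambda^{-2})$ variables. By Dekel et al. (2014, Lemma 2), each $G_t$ is a sum of at most $\log_2T+1$ increments, and each round lies in at most $\log_2T+1$ of the intervals $(\rho(t),t]$.

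Fix $\alpha_k\in[-1,1]$ for each action. For $|u|\le1/4$, let $P_u$ be the law of $(G,x)$, where the variables $x_t[k]\sim\mathcal N(u\alpha_k,\Lambda^{-2})$ are independent of each other and of $G$. The loss $\ell_t[k]$ is $\frac12+G_t+x_t[k]$ clipped to $[0,1]$. The unclipped value has variance at most $1/\Lambda$, so clipping has a negligible effect on expected total losses.

With $\alpha_{X_0}$ read as $0$, put

$$J=\Lambda^2\sum_{t=1}^L\Big[(\alpha_{X_t}-\alpha_{X_{\rho(t)}})^2+\sum_{k\in\mathcal O_t}(\alpha_k-\alpha_{X_t})^2\Big].$$

**Lemma 1.** *For any learner, the laws of its actions satisfy $\mathrm{KL}(P_0\|P_u)\le u^2\mathbb E_0[J]/2$. For each function $\Phi$ of the actions with $|\Phi|\le L$, there is a number $c_\Phi$, independent of $u$, such that*

$$|\mathbb E_u\Phi-\mathbb E_0\Phi-u\,c_\Phi|\le Lu^2\,\mathbb E_0J.$$

*Proof.* Let $Y_t=G_t+u\alpha_{X_t}$, with $Y_0=0$. In round $t$, reveal $Y_t-Y_{\rho(t)}$ and the values $x_t[k]-u\alpha_{X_t}$ for $k\in\{X_t\}\cup\mathcal O_t$. The true feedback is a function of these data that does not involve $u$.

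Given the past, the data are independent Gaussians of variance $\Lambda^{-2}$, with means $u(\alpha_{X_t}-\alpha_{X_{\rho(t)}})$ and $u(\alpha_k-\alpha_{X_t})$. Their likelihood ratio against $u=0$ is therefore $Z=\exp(uM-u^2J/2)$, for a statistic $M$ with $\mathbb E_0M=0$. This gives the KL bound.

The variable $Z-1-\ln Z$ is nonnegative and has mean $u^2\mathbb E_0[J]/2$. Hence $\mathbb E_0|Z-1-uM|\le u^2\mathbb E_0J$. Take $c_\Phi=\mathbb E_0[\Phi M]$. ∎

### A.2 The term $R_{\rm obl}$

This bound is due to Cheng et al. (2023). We include a short proof for completeness.

Let the learner have worst-case expected regret $R$, and let $S$ be its number of switches. Take $L=T$, and for each $k$ take $\alpha=-e_k$, with corresponding quantity $J_k$. Under $P_0$ all actions have the same conditional expected loss, so $\mathbb E_0S\le R$. A switch or extra observation involves only two actions, so $\sum_kJ_k\le\Lambda^3(1+S+B)$.

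Choose $u=\frac14\min\{1,\sqrt{K/(\Lambda^3(1+R+B))}\}$. By Lemma 1 and the inequalities of Pinsker and Jensen, the total variation distance from $P_0$, averaged over $k$, is at most $1/8$. So on average over $k$, the best action is played in at most a fraction $1/K+1/8$ of the rounds. Thus $R\ge uT/4$, which gives $R\gtrsim R_{\rm obl}/\Lambda^{3/2}$.

### A.3 The term $\Gamma$

We may assume $\Gamma\ge\sqrt T$, since $R_{\rm obl}\ge\sqrt T$. From $\sqrt{AT}\le B_{\rm eff}\le T$ we get $\epsilon A\le\Gamma\le\epsilon\sqrt{AT}\le T$.

Give actions $2,\dots,K$ identical losses. This leaves two actions, which we relabel $\pm1$, and we take $\alpha_{\pm1}=\pm1$.

**Parameters.** Let

$$N=\lfloor\Gamma/2\rfloor,\quad L=\Big\lfloor \frac T{2N}\Big\rfloor,\quad f=\tfrac14\min\Big\{1,\frac AN\Big\},\quad n=\Big\lceil \frac A{4N}\Big\rceil\le L.$$

Let $\beta$ be the mean of the majority of $n$ independent signs of mean $\epsilon$, with ties broken by a coin. It is standard that $\beta\asymp\min\{1,\epsilon\sqrt n\}$. Here $\epsilon n\lesssim1$, so $\beta\asymp\epsilon\sqrt n$. Since $fn\gtrsim A/N$,

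$$f\beta^2L\gtrsim\epsilon^2AT/N^2\ge1.\tag{1}$$

In addition, at least one of the following holds:

$$\text{(a)}\ \ f\beta\sqrt L\gtrsim1,\qquad\qquad\text{(b)}\ \ f^2\beta^3L^2\gtrsim(N+B)/N.$$

Indeed, if $A\ge N$, then $f=1/4$ and (1) gives (a). Otherwise $f\asymp A/N$ and $\beta=\epsilon$. If $B\ge\epsilon T$, then $N^3\le\epsilon^2A^2T$, which gives (a). If $B<\epsilon T$, then $f^2\beta^3L^2\asymp\epsilon^3A^2T^2/N^4\ge B_{\rm eff}/N$ and $B_{\rm eff}\ge\max\{N,B\}$, which gives (b).

Set

$$v=\Lambda^{-4},\qquad\mu=\frac v{f\beta L},\qquad\mu_0=\min\Big\{\mu,\frac1{\Lambda^2\sqrt L}\Big\},\qquad\kappa=\frac{f\mu^2}{\mu_0^2}.$$

By (1), $\mu\le1/4$ and $\kappa=\max\{f,\ v/(f\beta^2L)\}\le1/4$.

**The decoy.** Consider the signed measure of total mass one

$$Q^\circ=P_0+\frac\kappa{1-f}\Big(P_0-\frac{P_{\mu_0}+P_{-\mu_0}}2\Big).$$

We have $dP_u/dP_0=\exp(u\Sigma-u^2\Lambda^2L)$, where $\Sigma=\Lambda^2\sum_t(x_t[1]-x_t[-1])$. On the event $\mathcal E=\{|\mu_0\Sigma|\le1\}$, the density of $Q^\circ$ with respect to $P_0$ is thus at least $1-(\cosh1-1)/3>4/5$.

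Under $P_0$ and $P_{\pm\mu_0}$, the Gaussian $\mu_0\Sigma$ has variance and absolute mean at most $2/\Lambda^2$. So $\mathcal E^c$ has probability at most $T^{-10}$ under each of these laws. Let $Q$ be $Q^\circ$ restricted to $\mathcal E$ and normalized. It is a probability measure within $O(T^{-10})$ of $Q^\circ$ in total variation.

**The adversary.** Use $N$ windows of $2L$ rounds. All losses not specified below equal $1/2$. A window is *active* if at least $n$ questions remain at its start. In an active window:

- With probability $f$, the adversary attacks. It asks for the current action after each of the first $n$ rounds and takes the majority $g$ of the replies. It draws the second half of the window from $P_{g\mu}$.
- Otherwise, it draws the second half from $Q$.

The budget allows at least $\min\{A,N\}$ attacks, and the expected number of attacks is at most a quarter of that. By Markov's inequality, each window is active with probability at least $3/4$.

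**One window.** Define the *cost* of a window as the learner's loss and switching costs in it, minus the average loss of the two actions. The regret is at least the sum of the costs, and inactive windows have nonnegative cost.

Fix an active window. Condition on the past and on the learner's history in the first half. That history is independent of the attack coin and the reply noise. Let $s$ be the last action of the first half, and write $\mathbb E[g\mid\text{attack}]=\beta's$. Majority is monotone, so $|\beta'|\le\beta$. Also $\beta'=\beta$ unless the learner switched in the first half.

Let $S$ and $m$ count the switches and extra observations in the second half, including a switch into its first round. Then

$$J\le\Lambda^3(1+S+m),\qquad J\le8\Lambda^2L.$$

On $\mathcal E$, the law of the second half dominates $P_0/2$. Hence $\mathbb ES\ge\mathbb E_0S/2$ and $\mathbb Em\ge\mathbb E_0m/2$, up to negligible terms, which we omit from now on.

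Let $\phi(u)=\mathbb E_u\sum_tX_t$, summed over the second half. Under $P_u$, the expected loss above the average is $u\phi(u)$. Under the adversary's mixture it is therefore

$$f\mu\frac{\phi(\mu)-\phi(-\mu)}2-\kappa\mu_0\frac{\phi(\mu_0)-\phi(-\mu_0)}2+f\beta's\mu\frac{\phi(\mu)+\phi(-\mu)}2.\tag{2}$$

Apply Lemma 1 to the first two terms. Their linear parts cancel because $f\mu^2=\kappa\mu_0^2$, so together they are at least $-2f\mu^3L\,\mathbb E_0J$. They cancel exactly if $\mu_0=\mu$.

For the third term, note that $s\phi(0)\ge L(1-2\mathbb E_0S)$. If there was no switch in the first half, Lemma 1 shows that this term is at least

$$v(1-2\mathbb E_0S-\mu^2\mathbb E_0J).$$

If there was a switch, the term is at least $-v$, and the same bound holds after adding the cost of that switch.

In case (a), $\mu\lesssim\Lambda^{-4}/\sqrt L$. So $\mu_0=\mu$ and $\mu^2\mathbb E_0J\le1/2$. In case (b), the terms involving $J$ total at most

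$$3f\mu^3L\,\mathbb E_0J=\frac{3v^3\,\mathbb E_0J}{f^2\beta^3L^2}\le\frac v{10}\cdot\frac N{N+B}\,(1+\mathbb E_0S+\mathbb E_0m).$$

In either case, the switching cost $\mathbb ES\ge\mathbb E_0S/2$ absorbs all terms in $\mathbb E_0S$. The expected cost of the window is therefore at least

$$\frac v2-\frac{vN}{5(N+B)}\,\mathbb Em.$$

Summing over windows and using $\sum m\le B$ gives $\mathbb E[R_T]\ge(\frac38-\frac15)vN\gtrsim\Gamma/\Lambda^4$. ∎

## Appendix B: Auxiliary Results

**Lemma 2.** *Let $(\xi_i)$ be an adapted sequence, and let $\mathbb E_i$ denote expectation given the past of $\xi_i$. Each statement below holds w.h.p., simultaneously for all partial sums.*

*(a) If $|\xi_i|\le1/\lambda$, then $\sum\xi_i\le\sum\mathbb E_i[\xi_i+\lambda\xi_i^2]+\Lambda/\lambda$.*

*(b) If there are at most $n$ terms, where $n\ge1/q$, and $\mathbb E_i\xi_i=0$, $|\xi_i|\lesssim1/q$ and $\mathbb E_i\xi_i^2\lesssim1/q$, then $|\sum\xi_i|\lesssim\Lambda\sqrt{n/q}$.*

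*(c) If $\xi_i\in[0,b]$, then each of $\sum\xi_i$ and $\sum\mathbb E_i\xi_i$ is at most twice the other plus $4b\Lambda$.*

*Proof.* Part (a) is the usual Freedman-type bound. Since $e^y\le1+y+y^2$ for $|y|\le1$, the process $\exp(\lambda\sum(\xi_i-\mathbb E_i[\xi_i+\lambda\xi_i^2]))$ is a supermartingale, and Ville's inequality applies. For (b), apply (a) to $\pm\xi_i$ with $\lambda\asymp\sqrt{q/n}$. For (c), do the same with $\lambda=1/(2b)$. ∎

**Lemma 3.** *Against any adversary, the following hold w.h.p.*

*(a) $\sum_t\bar\ell_t-\min_k\sum_t\ell_t[k]\lesssim\Lambda N_0$.*

*(b) $|\sum(D_t-\hat D_t)|\lesssim\Lambda N_0$ on every interval.*

*(c) The number of detours and SD redraws is $\lesssim\Lambda N_0$.*

*Proof.* The variables $\hat\ell_t[k]$ and $\langle w_t,\hat\ell_t\rangle$ lie in $[0,1/\pi]$ and have conditional means $\ell_t[k]$ and $\bar\ell_t$. By Lemma 2(b), their sums over any interval are within $O(\Lambda N_0)$ of the sums of these means. This proves (b).

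The standard Hedge bound on the estimated losses is

$$\frac{\ln K}\eta+\frac\eta2\sum_t\langle w_t,\hat\ell_t^{\,2}\rangle\le\frac{\ln K}\eta+\frac\eta{2\pi}\sum_t\langle w_t,\hat\ell_t\rangle\lesssim\Lambda N_0,$$

which proves (a).

Each SD step redraws with conditional probability at most $\eta$, averaging over that round's probe. Detours, when used, have probability $N_0/(16T)$. Lemma 2(c) now gives (c). ∎

**The blind law.** Fix the adversary's seed and a history. Let $\mathbb P_0$ be the law under which the replies in a given subsequent period are replaced by fair coins. Let $\sigma_i=1$ if the $i$th of these replies is correct, and $\sigma_i=-1$ otherwise. On that period, the true law has density

$$\mathcal L=\prod_i(1+\epsilon\sigma_i)\tag{3}$$

with respect to $\mathbb P_0$. The $\sigma_i$ are independent signs, with mean $0$ under $\mathbb P_0$ and mean $\epsilon$ under the true law.

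Under $\mathbb P_0$, conditioning on the replies and the probing coins fixes every $\ell_t$, $\hat\ell_t$ and $w_t$ in the period. It leaves the law of the sampler's coins unchanged.

## Appendix C: Proof of Proposition 2

**Lemma 4.** *Fix losses $\ell_t\in[0,1]^K$, positive distributions $w_t$, and Markov kernels mapping $w_t$ to $w_{t+1}$. Let $\lambda\le1/2$ and $U_1\sim w_1$. After round $t$, redraw from $w_t$ with probability $2\lambda\ell_t[U_t]$, and then apply the kernel. Then*

$$\mathbb E\exp\Big(\lambda\sum_{t\le n}(\ell_t[U_t]-\bar\ell_t)\Big)\le\exp(O(\lambda^2n)).$$

*Proof.* Define

$$r_t[k]=\frac1{w_t[k]}\,\mathbb E\Big[e^{\lambda\sum_{s<t}\ell_s[U_s]}\,;\,U_t=k\Big].$$

We track the norm of $r_t$ in $L^2(w_t)$, which starts at $1$. Fix $t$ and write $r=r_t$ and $h=\lambda\ell_t$. Let $\langle\cdot\rangle$ denote the average under $w_t$.

Weighting by $e^h$ and redrawing turns $r$ into

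$$r'=e^h(1-2h)r+2\langle he^hr\rangle.$$

Let $g=2\langle hr\rangle-hr$. Then $\|r'-r-g\|\lesssim\lambda^2\|r\|$ and $\|g\|\le3\lambda\|r\|$. Moreover,

$$\langle rg\rangle=\big\langle h\,(2r\langle r\rangle-r^2)\big\rangle\le\langle h\rangle\langle r\rangle^2\le\lambda\bar\ell_t\|r\|^2.$$

It follows that $\|r'\|\le\exp(\lambda\bar\ell_t+O(\lambda^2))\|r\|$.

The kernel acts on densities as a conditional expectation, so it does not increase the norm. Finally, $\mathbb E\exp(\lambda\sum_{t\le n}\ell_t[U_t])$ is the mean of $r_{n+1}$ under $w_{n+1}$, which is at most its norm. ∎

*Proof of Proposition 2.* Let $\lambda=N/(2T)$ and fix an initial segment of the run. Let $Z$ be the sum of $\ell_t[X_t]-\bar\ell_t$ over its non-detour rounds.

Take the blind law for the whole run, and condition on the replies and probing coins. Apply Lemma 4 with the losses of detour rounds set to zero. By Markov's inequality, for an absolute constant $C$, the event

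$$\mathcal E=\{Z>C\lambda T+(\epsilon^2A+2\Lambda)/\lambda\}$$

has $\mathbb P_0(\mathcal E)\le e^{-\epsilon^2A-2\Lambda}$.

By (3), $\mathbb E_0\mathcal L^2\le(1+\epsilon^2)^A$. Cauchy–Schwarz therefore gives $\mathbb P(\mathcal E)\le e^{-\Lambda}$. Since $N^2\ge\max\{T,\epsilon^2AT\}$, we have $Z\lesssim\Lambda N$ outside $\mathcal E$. Take a union bound over segments.

By Lemma 2(c), the sampler makes $O(N+\Lambda)$ loss-triggered redraws. Lemma 3(c) covers the detours and SD steps. ∎

## Appendix D: Proof of Proposition 3

Let $\theta=\sqrt{L/q}$ and $\bar\theta=\sqrt{L/q_0}$, so that $\theta=\max\{\sqrt L,\sqrt\omega\,\bar\theta\}$. There are no detours, so $N\ge16T/\sqrt{\bar B}$. The hypotheses give

$$L\le\frac N{64},\qquad qL\ge\Lambda,\qquad\frac1\tau\le\gamma\le\frac1{30},\qquad\bar\theta^2\le\Lambda N,\qquad \frac T{q_0}\le\Lambda N^2,\tag{4}$$

$$\epsilon A\sqrt L\lesssim N,\qquad\epsilon^{3/2}A\bar\theta\lesssim\sqrt\Lambda\,N.\tag{5}$$

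An incomplete window contributes at most $2L$. We may therefore sum over complete windows only, of which there are at most $N$. Write

$$z_t^i=\ell_t[U^i]-\bar\ell_t\ \ (i=0,1),\qquad z_t^2=0,\qquad\bar p_t=p_t^1+p_t^2.$$

**Step 1: From the actions to the weights.** We show that w.h.p.

$$\sum_tD_t\le\sum_t\big(\langle p_t,z_t\rangle+23\gamma\bar p_t\big)+O(\Lambda N).\tag{6}$$

For a block, let $Y$ be the number of its maximal runs on which $I_t$ is constant and nonzero. Every switch occurs at the start of a window, comes from an SD redraw, or begins or ends such a run. The first two kinds number $O(\Lambda N)$ by Lemma 3(c). Define

$$\xi=\sum_{t\in\text{block}}(\ell_t[X_t]-\ell_t[U^0])+2Y,\qquad P=\gamma\sum_{t\in\text{block}}\bar p_t.$$

For this step, generate the replies as follows. Each of the $A$ questions is *live* with probability $\epsilon$. A live question gets the true answer, and any other gets a fair coin. Fix these indicators and coins in advance, along with the adversary's seed. W.h.p. there are $O(\epsilon A+\Lambda)$ live questions.

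Call a block *clean* if no live question is asked between two of its rounds. The adversary is deterministic between live questions. So the history before a block determines whether it is clean and, if it is, all its losses.

In a clean block, condition also on all the block's coins except $\zeta$ and those of $U^2$. This fixes $p_t$, $w_t$, $U^0$ and $U^1$ throughout the block. In round $t$, the index $I_t$ has law $p_t$, and $U^2$ independently has law $w_t$.

Each weight changes by a factor between $e^{-2\gamma}$ and $e^{2\gamma}$ per round, so $\sum_{i=1,2}|p_{t+1}^i-p_t^i|\le5\gamma\bar p_t$. The first value of $\bar p_t$ in the block is at most its block average plus $5P$, and hence at most $6P$ by (4). Therefore $\mathbb EY\le11P$.

Also $|\xi|\le3\,|\{t:I_t\ne0\}|\le3\tau$, which gives $\mathbb E\xi^2\le9\tau\sum\bar p_t\le9LP$. With $\lambda=1/(9L)$, we obtain

$$\mathbb E[\xi+\lambda\xi^2]\le\sum_{t\in\text{block}}(\langle p_t,z_t\rangle-z_t^0)+23P.$$

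Apply Lemma 2(a) to the clean blocks, in the filtration that reveals $\zeta$ and the coins of $U^2$ last within each block. The deviation term is $9L\Lambda$. In any other block, $\xi$ exceeds the right-hand side above by at most $4\tau$. By (5), these blocks add $O(\tau(\epsilon A+\Lambda))=O(\Lambda N)$. This proves (6).

**Step 2: From the weights to one number per window.** Fix a window, and let $Z^i$ be the sum of $z_t^i$ over it.

Since $|f_t^i|\le2$, an audit changes the logarithm of the total weight by at most

$$-\gamma\big(\langle p_t,y_t\rangle-y_t^0+30\gamma\bar p_t\big)+4\gamma^2\bar p_t.$$

This logarithm starts at no more than $2/T$, and the final total weight is at least each individual weight. Using $1/(\gamma q)=\theta\le T$, we get

$$\frac1q\sum_{\text{audits}}\big(\langle p_t,y_t\rangle-y_t^0+26\gamma\bar p_t\big)\le2+\min\Big\{0,\ \theta\ln T+\min_{i=1,2}\frac1q\sum_{\text{audits}}f_t^i\Big\}.$$

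The audit coin and the fresh draw in round $t$ are independent of $\ell_t$ and of the past, whatever the adversary does. So Lemma 2(b) applies to both sides.

On the right, apply it within the window, given $\omega$. Since $\gamma L=\theta$, it gives $\frac1q\sum f_t^i\le Z^i-Z^0+O(\Lambda\theta)$. On the left, first sum over windows and then apply it once. The error is $O(\Lambda\sqrt{T/q_0})=O(\Lambda^{3/2}N)$ by (4).

For a suitable absolute constant $C$, define

$$\Delta(y)=C\Lambda\max\{\sqrt L,\sqrt y\,\bar\theta\},\qquad F=\min\{Z^0,\ Z^1+\Delta(\omega),\ \Delta(\omega)\}.$$

We have shown that w.h.p.

$$\sum_t\big(\langle p_t,z_t\rangle+26\gamma\bar p_t\big)\le\sum_{\text{windows}}F+O(\Lambda^{3/2}N).\tag{7}$$

**Step 3: One window under the blind law.** Fix the adversary's seed and the history before a window. Take the blind law for the questions asked between the window's rounds. Let $\mathbb E'$ denote expectation under that law, given the replies and probing coins.

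Under $\mathbb E'$, the variables $Z^0,Z^1$ are i.i.d. with mean zero and are independent of $\omega$. Put $\bar\Delta=\Delta(1)$ and

$$d=-\mathbb E'F=\mathbb E'\max\{0,\ Z^0-Z^1-\Delta(\omega),\ Z^0-\Delta(\omega)\}\ge0.$$

This is the learner's expected profit. It controls both the second and the first moment of $F$.

First, $F^2\le(Z^0)^2+(Z^1)^2$. Also $x^2\le\bar\Delta^2+2L(x-\bar\Delta)_+$ for $0\le x\le L$. Hence

$$\mathbb E'F^2\le2\,\mathbb E'(Z^0-Z^1)_+^2\le2\bar\Delta^2+4Ld.\tag{8}$$

Second, for $y\in(0,1]$, restricting to the event $\omega\le y$ gives $d\ge y(\mathbb E'Z^0_+-\Delta(y))$. Since $|F|=2F_+-F\le2Z^0_+-F$,

$$y\,\mathbb E'|F|\le2y\Delta(y)+3d.\tag{9}$$

This also holds trivially for $y=0$.

**Step 4: One window under the true law.** Let $n$ be the number of questions asked between the window's rounds, and let

$$\beta=\min\{1,\ 50\epsilon\sqrt{n\Lambda}\}.$$

Both are functions of the replies. By Hoeffding's inequality, the event

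$$\mathcal G=\Big\{\Big|\sum_{i\le k}\sigma_i\Big|\le\sqrt{2k\Lambda}+\epsilon k\ \text{ for all }k\le n\Big\}$$

fails with probability at most $2Te^{-\Lambda}$ under either law. On $\mathcal G\cap\{\beta<1\}$, equation (3) gives

$$|\ln\mathcal L|\le\epsilon\sqrt{2n\Lambda}+2\epsilon^2n\le\beta/25,$$

and so $|\mathcal L-1|\le\beta/12$.

Let $H=F+F^2/N$. On $\mathcal G\cap\{\beta<1\}$ we have $\mathcal LH\le F+\beta|F|/12+2F^2/N$. By (4), (8), and (9) with $y=\beta$, the $\mathbb E'$-expectation of this upper bound is at most

$$-d+\frac{\beta\Delta(\beta)}6+\frac d4+\frac{4\bar\Delta^2}N+\frac d8\le\frac{\beta\Delta(\beta)}6+\frac{4\bar\Delta^2}N.$$

On the same event $\mathcal L\ge1/2$, so we may return to the true law in the term $\beta\Delta(\beta)$ at the cost of a factor two.

On $\{\beta=1\}$ no change of measure is needed. Since $|F|\le L\le N$ and $F\le\bar\Delta$, we have $H\le2\bar\Delta=2\beta\Delta(\beta)$. All contributions from $\mathcal G^c$ total at most $1$. Under the true law, then,

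$$\mathbb E[F+F^2/N]\le2\,\mathbb E[\beta\Delta(\beta)]+4\bar\Delta^2/N+1.\tag{10}$$

**Step 5: Summing over windows.** Apply Lemma 2(a) to $F$ with $\lambda=1/N$, and Lemma 2(c) to $\beta\Delta(\beta)\in[0,\bar\Delta]$. By (10), w.h.p.

$$\sum F\lesssim\sum\beta\Delta(\beta)+\Lambda\bar\Delta+\bar\Delta^2+\Lambda N.$$

The last three terms are $O(\Lambda^3N)$ by (4). Since $n$ is an integer, both $\sqrt n$ and $n^{3/4}$ are at most $n$. Hence

$$\beta\Delta(\beta)\lesssim\Lambda^2\,n\,\big(\epsilon\sqrt L+\epsilon^{3/2}\bar\theta\big).$$

The values of $n$ sum to at most $A$, so (5) gives $\sum F\lesssim\Lambda^3N$. Combining this with (6) and (7) proves the proposition. ∎

## Appendix E: Proof of Theorem 1

The lower bound is Proposition 1. For the upper bound, we analyze Algorithm 1 without its budget check, and first show that w.h.p. the check never applies.

**The budget.** With detours, no extra observations are made. Otherwise, by Lemma 2(c) and $K\le B_0\le B/\Lambda^2$, the probes use at most $K(2\pi T+4\Lambda)\le3B/4$ observations.

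Each window of Audit has length at most $4T/N_0$. Counting incomplete windows in full, their total length is at most $2T$. Also $\mathbb Eq\le q_0(1+\ln T)$. By Lemma 2(c), applied to windows, the number of audits is at most

$$4\bar B(1+\ln T)/\Lambda+16\Lambda T/N_0.$$

If Audit ever runs, then $\bar B\ge\Lambda^2N_0$, and this quantity is at most $B/12$ for large $C_0$. An audit uses at most three observations, so the budget is respected.

**The last level reached.** Let $N^*$ be the first of $N_0,2N_0,\dots$ that is at least $\Gamma$. There are three cases.

- If $B_{\rm eff}=\sqrt{AT}$, then $N^*\ge\epsilon\sqrt{AT}$, and Proposition 2 applies at level $N^*$.
- If $B_{\rm eff}>\sqrt{AT}$ and $\bar B\ge\Lambda^2N^*$, then $B_{\rm eff}=\min\{B,\epsilon T\}$, and Proposition 3 applies at level $N^*$.
- Otherwise $\epsilon\sqrt{AT}\le\bar B<\Lambda^2N^*$, and Proposition 2 applies at the first level that is at least $\Lambda^2N^*$.

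In each case the selected level is at most $2\Lambda^2N^*$. If it exceeds $T$, the trivial bound $R_T\le2T$ suffices. If not, Lemma 3(b) shows that the selected sampler, if it is reached, has measured excess $O(\Lambda^3N)$ throughout. This is below the threshold $\Lambda^4N$, so it never raises an alarm.

**The regret.** Since $\hat D_t\le2$, the alarm rule and Lemma 3(b) bound the true excess of every sampler at level $N$ by $2\Lambda^4N$. Summing over levels and adding Lemma 3(a) gives

$$R_T\lesssim\Lambda^6N^*\lesssim\Lambda^7(R_{\rm obl}+\Gamma).$$

For large $C_0$, the total failure probability is at most $\delta$. Taking $\delta=1/T$ gives the bound in expectation. ∎
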